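# Deterministic Abstract Models of Stochastic Worlds: A Sharp Worst-Case Threshold on Skill Range

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical agents often plan in a deterministic graph whose vertices are abstract states and whose edges are short goal-reaching skills. Such a graph is useful because (i) planning becomes a path problem and (ii) one graph serves many reward functions. In a stochastic world, however, fixing subgoals in advance gives up lucky outcomes. We determine how far the skills must reach for this loss to be small.

We assume that neighboring abstract states are reachable at bounded cost. We also assume that the cost of reaching any target varies by a bounded amount within an abstract state, and by at most $D$ between the outcomes of one action. With $N$ abstract states, skills of range $(1+\epsilon)\ln N/I(\epsilon)+O(1)$ then give plans within a factor $1+\epsilon$ of the best closed-loop policy, up to an additive term per rewarding event. The rate $I(\epsilon)\ge 2\epsilon^2/D^2$ is explicit. For $D\ge1$ and $0<\epsilon<D$, the coefficient of $\ln N$ is exact in the worst case, even for a single goal. With discounting, $D$ may be infinite.

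For undiscounted worlds on a bounded-degree map, a range independent of $N$ always suffices if and only if the map has subexponential growth. We also show how to learn the graph online, given undiscounted unit costs and a finite class containing the short skills.

## 1 Introduction

A deterministic abstract model promises two things. First, a manager can plan over long horizons while a worker absorbs the randomness of the world. Second, the same model can be reused when the reward changes. Liu et al. (2020) build their agent, Absplore, on these promises. Its abstract actions $\mathrm{go}(s,s')$ are skills that travel between nearby abstract states. Their analysis *assumes* a deterministic abstract MDP with path-independent rewards, and they motivate determinism by observing that people plan journeys in this way.

Whether this is justified is unclear once the cost of the journey matters. A worker can often reach a prescribed subgoal by correcting every deviation. An optimal policy need not do so: when noise pushes it onto another good route, it takes that route. A fixed plan pays for corrections at every subgoal, so its loss can grow linearly with the horizon. Longer skills reduce this loss, but they can be exponentially harder to learn.

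We find the exact worst-case trade-off. Suppose that neighboring abstract states are reachable at bounded cost, that abstract states are nearly homogeneous, and that one random outcome changes the cost to any target by at most $D$ (Section 3.1). We prove the following.

- **Logarithmic range suffices** (Theorem 1). With skills of range $O(D^2\ln N/\epsilon^2)$ plus a constant, one deterministic graph is $(1+\epsilon)$-optimal for all tasks with few rewarding events, up to an additive term per event. With discounting, the theorem also covers death and irreversible noise.
- **The leading constant is exact** (Theorem 2). For $D\ge1$, $0<\epsilon<D$ and every discount factor, no smaller coefficient of $\ln N$ works for all such worlds.
- **Geometry decides whether constant range suffices** (Theorem 3). For undiscounted worlds on a bounded-degree map, the dividing line is subexponential growth.
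- **The model can be learned** (Theorem 4). With undiscounted unit costs and a finite class containing the short skills, we obtain a learning guarantee that assumes neither determinism nor path-independent rewards.

The upper bound rests on one observation. It is exponentially unlikely that a trajectory reaches a *given* abstract state much faster than a skill aimed at that state would. There are at most $N$ candidates, so a long trajectory is rarely very lucky about any of them. Its own waypoints therefore form a nearly optimal plan.

## 2 Deterministic Abstract MDPs

The concrete MDP has a countable state space $\mathcal X$, finitely many actions at each state, and costs $c(x,a)\in[1,\infty)$. Policies may be randomized and history-dependent. We write $C_t$ for the cost paid up to time $t$, with $C_\infty=\infty$. An abstraction $\phi:\mathcal X\to\Phi$ maps concrete states onto abstract states, and $N=|\Phi|$.

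**Objective.** Fix $\beta\ge0$. We score a random cost $Y$ by
$$\mathrm{CE}_\beta(Y)=-\tfrac1\beta\ln\mathbb E e^{-\beta Y},\qquad \mathrm{CE}_0(Y)=\mathbb EY .$$
By Jensen's inequality, $\mathrm{CE}_\beta$ is nonincreasing in $\beta$. The case $\beta=0$ is expected cost, and $\beta>0$ is discounting with $\gamma=e^{-\beta}$. For $\beta>0$, a probability $h<1$ of dying on a step is represented exactly by adding $\beta^{-1}\ln\frac1{1-h}$ to its cost and conditioning its transition on survival.

**Distances.** Let $\tau_s$ be the first time $t\ge0$ with $\phi(x_t)=s$. Define
$$d(x,s)=\inf_\pi \mathrm{CE}_\beta(C_{\tau_s})\ \text{ starting from }x,\qquad d(s,s')=\sup_{x:\,\phi(x)=s}d(x,s').$$
Optimal policies exist and satisfy the Bellman equation (Puterman, 1994). In particular, if $X'$ is the outcome of any action $a$ at $x$, then
$$d(x,s)\le c(x,a)+\mathrm{CE}_\beta\big(d(X',s)\big).\tag{1}$$
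Concatenating policies gives $d(s,s'')\le d(s,s')+d(s',s'')$.

**The abstract MDP.** The deterministic abstract MDP of *range* $L$, written $G_L$, consists of:

- *States:* the set $\Phi$.
- *Actions:* an edge $\mathrm{go}(s,s')$ of cost $d(s,s')$ whenever $d(s,s')\le L$, including loops of cost zero. Each edge is backed by an optimal policy for reaching $s'$.

For $\beta=0$, each skill arrives with probability one. For $\beta>0$, its chance of failing is included in its cost. Let $b\le N$ be the largest out-degree of $G_L$. We allow $N=\infty$ when $b$ is finite.

**Tasks.** In a *$k$-event task*, the agent may *check in* at its current abstract state up to $k$ times, at no cost. It ends the episode at a check-in of its choice. Its *loss* is the cost paid plus a penalty $F\in[0,\infty]$, which is an arbitrary function of the list of check-ins. An episode that never ends has infinite loss. Let $\mathrm{OPT}$ be the infimum of $\mathrm{CE}_\beta(\text{loss})$ over all concrete policies.

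Goal reaching and path-independent rewards have $k=1$. Larger $k$ covers collecting items or completing subgoals, with arbitrary preferences over subsets and orders.

A *plan* from $x$ is a walk $\phi(x)=z_0,z_1,\dots,z_n$ in $G_L$ in which at most $k$ of the positions $1,\dots,n$, including $n$, are marked as check-ins. Its cost is $\sum_i d(z_i,z_{i+1})+F$. Executing its skills in order gives $\mathrm{CE}_\beta(\text{loss})$ at most this cost.

## 3 Formal Analysis

### 3.1 Assumptions

1. **Bounded steps.** If $y$ is a possible outcome of an action at $x$, then $d(\phi(x),\phi(y))\le J$.
2. **Homogeneous abstract states.** If $\phi(x)=\phi(x')$, then $d(x,s)\le d(x',s)+\Delta$ for all $s$.
3. **Bounded luck.** If $y,y'$ are possible outcomes of the same action at the same state, then $d(y,s)\le d(y',s)+D$ for all $s$.

Here $J$ and $\Delta$ are finite and $D>0$. When $\beta>0$ we allow $D=\infty$, which removes Assumption 3.

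Assumption 1 is the analogue of the diameter assumption of Liu et al. Assumption 2 is additional. It does not require the abstraction to be Markov: the best action may depend on hidden details, and $\Delta$ may be many steps.

Assumption 3 holds if any outcome can be exchanged for any other at cost $D$. It also holds if each abstract step can be undone at cost $J$, since the triangle inequality then gives $D\le2J+\Delta$. It does not require transitions to be nearly deterministic.

### 3.2 Main results

For finite $D$, let $m_\lambda(p)=\frac1\lambda\ln(1-p+pe^{\lambda D})$ and $m_0(p)=pD$. For $\lambda\ge\beta$, define
$$\psi(\lambda)=\max_{p\in[0,1]}\big(m_\lambda(p)-m_\beta(p)\big),\qquad I(\epsilon)=\sup_{\lambda\ge\beta}\lambda\big(\epsilon-\psi(\lambda)\big).$$
For $D=\infty$, set $\psi(\beta)=0$ and $\psi(\lambda)=\infty$ for $\lambda>\beta$, so that $I(\epsilon)=\beta\epsilon$.

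**Theorem 1.** *Let Assumptions 1–3 hold. Let $\epsilon>0$, and let $\lambda>0$ satisfy $\lambda\ge\beta$ and $\psi(\lambda)<\epsilon$. Suppose $L>J$ and*
$$L\ \ge\ J+(1+\epsilon)\,\frac{\ln b+\lambda\Delta}{\lambda(\epsilon-\psi(\lambda))}.\tag{2}$$
*Then for every start state, every $k$ and every $k$-event task with finite $\mathrm{OPT}$, the graph $G_L$ contains a plan of cost at most*
$$(1+\epsilon)\,\mathrm{OPT}+k\epsilon L .$$
*All but at most $k$ of its edges cost more than $L-J$.*

For $\epsilon<D$, the supremum defining $I$ is attained (Lemma 3). Hence the range
$$L=\frac{(1+\epsilon)\ln N}{I(\epsilon)}+O(1)$$
suffices, where the $O(1)$ term depends only on $J,\Delta,D,\beta,\epsilon$. Taking $\lambda=\beta+4\epsilon/D^2$ or $\lambda=\beta$ and using Lemma 1 gives a simpler sufficient condition:
$$L\ \ge\ J+(1+\epsilon)\left(\frac{2\Delta}{\epsilon}+\min\Big\{\frac{D^2}{2\epsilon^2},\frac1{\beta\epsilon}\Big\}\ln b\right).\tag{3}$$
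Neither the number of concrete states nor the task horizon appears.

The coefficient $(1+\epsilon)/I(\epsilon)$ cannot be improved.

**Theorem 2.** *Let $D\ge1$, $0<\epsilon<D$ and $\beta\ge0$, with $\beta>0$ if $D=\infty$. For every $\eta>0$ there are $J<\infty$ and $\epsilon'>\epsilon$ with the following property. For every sufficiently large $L$, there is an $N$-state MDP with $\phi$ the identity that satisfies Assumptions 1–3 with $\Delta=0$, and for which:*

- *$L\ge\dfrac1{1+\eta}\cdot\dfrac{(1+\epsilon)\ln N}{I(\epsilon)}$;*
- *there are states $s,g$ with $L^2\le d(s,g)<\infty$ such that every walk from $s$ to $g$ in $G_L$ costs at least $(1+\epsilon')\,d(s,g)$.*

Since $d(s,g)\ge L^2$, the additive term $\epsilon L$ cannot absorb the gap.

For $\beta=0$, the rate is
$$I(\epsilon)=\min_p \mathrm{kl}(p+\epsilon/D\,\|\,p),$$
where $\mathrm{kl}$ is the binary relative entropy (Lemma 3). For small $\epsilon/D$, the critical range is therefore asymptotic to $(1+\epsilon)D^2\ln N/(2\epsilon^2)$.

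For $\beta>0$, the theorems describe value stitching. Let $V^*(s,g)=\gamma^{d(s,g)}$. Start from the exact values on pairs with $V^*\ge\gamma^L$ and zero elsewhere, and iterate $V(s,g)\leftarrow\max_wV(s,w)V(w,g)$. This computes shortest paths in $G_L$. Under the hypotheses of Theorem 1, its limit satisfies
$$\gamma^{\epsilon L}(V^*)^{1+\epsilon}\le V\le V^*.$$

### 3.3 When constant range suffices

Let $\Gamma$ be an undirected graph of bounded degree, possibly infinite. Let $B(r)$ be the largest number of vertices in a ball of radius $r$. An MDP *lives on* $\Gamma$ if its abstract states are vertices of $\Gamma$ and every transition stays at a vertex or crosses one edge.

**Theorem 3.** *Let $\beta=0$.*

1. *Suppose $\ln B(r)/r\to0$. For every $\epsilon>0$ and all finite $J,\Delta,D$, there is one $L$ for which the conclusion of Theorem 1 holds in every MDP that lives on $\Gamma$ and satisfies Assumptions 1–3.*
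2. *Otherwise, there are $c>0$ and MDPs living on $\Gamma$, with $(J,\Delta,D)=(2,0,4)$, that have one-event tasks with arbitrarily large $\mathrm{OPT}$ for which every plan, of any range, costs at least $(1+c)\,\mathrm{OPT}$.*

Part 1 applies to abstractions that bucket a position in a fixed number of dimensions, however large the world is.

## 4 Learning the Abstract MDP

In this section $\beta=0$, costs equal one, $N$ is finite, and each state has at most $A$ actions. For $\epsilon,\rho\in(0,1)$, set
$$L=J+\frac{4\Delta+1}{\epsilon}+\frac{D^2\ln(N/\rho)}{\epsilon^2},\qquad h(s,s')=\Big\lceil(1+\epsilon)d(s,s')+\frac{D^2\ln(1/\rho)}{2\epsilon}\Big\rceil .$$

Call a skill *reliable* for an edge $(s,s')$ of $G_L$ if, from every concrete state in $s$, it reaches $s'$ within $h(s,s')$ steps with probability at least $1-\rho$. Under our assumptions, every edge has a reliable skill (Lemma 5).

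The learner knows $\phi$, $\Phi$, the parameters, and a finite class $\Pi$ of deterministic skills. It does not know the dynamics or $G_L$. Each episode presents a start state and a task with finite $\mathrm{OPT}$, both of which may be chosen adaptively.

**Manager.** The manager begins with all actions $(s,s',h)$ with $s\ne s'$ and integer deadline $1\le h\le3L$. In each episode, it executes a plan that minimizes total deadline plus penalty. A call *fails* if it misses its deadline, and a failure aborts the episode. An action is removed once its failures in its first $n$ calls exceed $3\rho n+R$, where
$$R=\frac{2A^{3L}}{\rho}\ln\frac{2N^2|\Pi|}{\delta}.$$

**Worker.** Each action keeps its own weights on $\Pi$, initially $1/|\Pi|$. A call samples a skill in proportion to these weights. Let $P$ be the fraction of weight on skills that agree with the observed trajectory. After a failure, their weights are multiplied by $P/(P+\nu)$, where $\nu=\rho A^{-3L}$.

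**Theorem 4.** *In this setting, let Assumptions 1–3 hold, and let $\Pi$ contain a reliable skill for each edge of $G_L$. With probability at least $1-\delta$:*

1. *Every episode without a failure has loss at most $(1+5\epsilon)\,\mathrm{OPT}+4k\epsilon L$.*
2. *For every $n$, at most $3\rho n+3LN^2(R+1)$ of the first $n$ calls fail.*

For fixed $A,J,\Delta,D,\epsilon$, the term $3LN^2(R+1)$ is polynomial in $N$, $1/\rho$ and $\ln(|\Pi|/\delta)$, because $L$ is logarithmic. It is paid once for the whole sequence of tasks. The degree of the polynomial grows as $D^2\ln A/\epsilon^2$, and we make no claim of computational efficiency.

## 5 Related Work

Deterministic high-level planning in stochastic worlds has a long history. Lane and Kaelbling (2002) hide navigation noise inside macro-actions for a delivery problem, and give conditions under which those macros are nearly deterministic. Isaza et al. (2008) and Barry et al. (2011) construct abstractions automatically and bound the loss of the abstraction produced. Jothimurugan et al. (2021) and Cipollone et al. (2025) give guarantees that depend on how well a supplied abstraction fits the concrete MDP.

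The work closest to our question is that of Zhang et al. (2021). They show that nearby subgoals preserve optimality in deterministic MDPs, observe that this fails in stochastic MDPs, and bound the resulting loss. To our knowledge, no earlier work identifies the range at which the loss falls below a prescribed fraction of the optimum, or proves a matching lower bound.

Goal-conditioned methods also chain short distances (Eysenbach et al., 2019). Park et al. (2025) use the update of Section 3.2 under deterministic dynamics, and Chowdhury et al. (2026) add a temporal-difference update to handle stochasticity. Myers et al. (2025) treat stochastic dynamics through distributions over waypoints. Steccanella et al. (2026) note that options which arrive with probability one let shortest paths find the best landmark chain. Theorems 1 and 2 compare such a chain with the best unrestricted policy.

Our tools are classical. Paying $\ln b$ to select among $b$ exponential supermartingales is standard in online learning (Cesa-Bianchi and Lugosi, 2006). The principle that a random process can be steered cheaply into an event that is not too rare appears in Marton (1986) and Etesami et al. (2020). Dean et al. (2008) use martingales to bound adaptivity gaps. Our lower bound adapts the random covering argument of Shannon (1959). The worker is a variant of Exp4 with implicit exploration (Auer et al., 2002; Neu, 2015).

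## 6 Conclusion

Under three regularity assumptions, a worker can hide stochasticity from its manager at an arbitrarily small relative cost. The skill range this requires is logarithmic in the number of abstract states, with an exact worst-case constant, and it is bounded on maps of subexponential growth. The guarantee is informative when rewarding events are sparse. Dense rewards, and learning the abstraction itself, are outside its scope.

## References

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

Barry, J., Kaelbling, L., and Lozano-Pérez, T. DetH\*: Approximate hierarchical solution of large Markov decision processes. *IJCAI*, 2011.

Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge, 2006.

Chowdhury, A. M. et al. GTRL: Grounding divide-and-conquer value learning with temporal differences. arXiv:2609.33259, 2026.

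Cipollone, R., Iocchi, L., and Leonetti, M. Realizable abstractions: Near-optimal hierarchical reinforcement learning. arXiv:2512.04958, 2025.

Dean, B., Goemans, M., and Vondrák, J. Approximating the stochastic knapsack problem: The benefit of adaptivity. *Math. Oper. Res.*, 2008.

Etesami, O., Mahloujifar, S., and Mahmoody, M. Computational concentration of measure: Optimal bounds, reductions, and more. *SODA*, 2020.

Eysenbach, B., Salakhutdinov, R., and Levine, S. Search on the replay buffer. *NeurIPS*, 2019.

Isaza, A., Szepesvári, C., Bulitko, V., and Greiner, R. Speeding up planning in Markov decision processes via automatically constructed abstractions. *UAI*, 2008.

Jothimurugan, K., Bastani, O., and Alur, R. Abstract value iteration for hierarchical reinforcement learning. *AISTATS*, 2021.

Lane, T. and Kaelbling, L. Nearly deterministic abstractions of Markov decision processes. *AAAI*, 2002.

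Liu, E. Z. et al. Learning abstract models for strategic exploration and fast reward transfer. arXiv:2007.05896, 2020.

Marton, K. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 1986.

Myers, V., Ji, C., and Eysenbach, B. Horizon generalization in reinforcement learning. arXiv:2501.02709, 2025.

Neu, G. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.

Park, S., Oberai, A., Atreya, P., and Levine, S. Transitive RL: Value learning via divide and conquer. arXiv:2510.22512, 2025.

Puterman, M. *Markov Decision Processes*. Wiley, 1994.

Shannon, C. Coding theorems for a discrete source with a fidelity criterion. *IRE Nat. Conv. Rec.*, 1959.

Steccanella, L., Evans, J., Esterhuysen, A., and Jonsson, A. Hierarchical distance decomposition for minimum-action-distance estimation. arXiv:2611.36430, 2026.

Zhang, T. et al. Adjacency constraint for efficient hierarchical reinforcement learning. arXiv:2111.00213, 2021.

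## A Guarantees for Near Optimality

**Notation.** Let
$$\mu=1+\psi(\lambda),\qquad w=\Delta+\frac{\ln b}{\lambda},\qquad \alpha=1-\frac{w}{L-J}.$$
Condition (2) gives $\alpha\ge\mu/(1+\epsilon)$ and $(1+\epsilon)w\le\epsilon L$.

Theorem 1 follows from two lemmas.

**Lemma 1.** *If $Y$ takes values in an interval of length $D<\infty$ and $\lambda\ge\beta$, then*
$$\mathrm{CE}_\beta(Y)-\mathrm{CE}_\lambda(Y)\le\psi(\lambda)\le(\lambda-\beta)D^2/8 .$$

**Lemma 2.** *For every $s\in\Phi$ and every policy, $\exp\big(-\lambda(d(x_t,s)+\mu C_t)\big)$ is a nonnegative supermartingale.*

**Proof of Theorem 1.** Fix a task and a policy. Count each check-in as a time step that costs nothing and leaves the state unchanged. Lemma 2 is unaffected.

*Cutting the trajectory.* Set $t_0=0$ and $z_i=\phi(x_{t_i})$. Let $t_{i+1}$ be the first $t>t_i$ such that step $t$ is a check-in or $d(z_i,\phi(x_t))>L-J$. These are stopping times.

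At time $t_{i+1}-1$, the distance from $z_i$ is at most $L-J$. Assumption 1 and the triangle inequality give $d(z_i,z_{i+1})\le L$. So if the episode ends, the waypoints $z_0,\dots,z_n$ form a plan with the same check-ins as the trajectory. All but at most $k$ of its edges cost more than $L-J$.

Let $\mathrm{PLAN}$ be the least cost of a plan with this last property. If finite, it is attained, because only finitely many such plans cost less than any given bound.

*One segment.* Define
$$\xi_i=\mathbf 1\{t_{i+1}<\infty\}\exp\Big(\lambda\big(d(z_i,z_{i+1})-w-\mu(C_{t_{i+1}}-C_{t_i})\big)\Big).$$
Set $\xi_i=1$ if segment $i$ never starts. Condition on the history at time $t_i$. On the event $z_{i+1}=s$ we have $d(x_{t_{i+1}},s)=0$. Optional stopping in Lemma 2, followed by Assumption 2, gives
$$\mathbb E\Big[\mathbf 1\{t_{i+1}<\infty,\ z_{i+1}=s\}\,e^{-\lambda\mu(C_{t_{i+1}}-C_{t_i})}\Big]\le e^{-\lambda d(x_{t_i},s)}\le e^{-\lambda(d(z_i,s)-\Delta)}.$$
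Summing over the at most $b$ out-neighbors $s$ of $z_i$, the conditional mean of $\xi_i$ is at most $be^{\lambda(\Delta-w)}=1$. By Fatou's lemma,
$$\mathbb E\Big[\mathbf 1\{\text{loss}<\infty\}\prod_i\xi_i\Big]\le1.\tag{4}$$

*The whole episode.* Suppose the loss is finite. Let $S=\sum_id(z_i,z_{i+1})$, and let $C$ be the cost paid. Since $n\le k+S/(L-J)$ and $0<\alpha\le\mu$,
$$\begin{aligned}\tfrac1\lambda\ln\prod_i\xi_i&=S-nw-\mu C\\&\ge\alpha(S+F)-kw-\mu(C+F)\\&\ge\alpha\,\mathrm{PLAN}-kw-\mu\cdot\text{loss}.\end{aligned}$$
Because $\mathrm{OPT}$ is finite, some trajectory has finite loss, so $\mathrm{PLAN}$ is finite. Substituting into (4) and using $\lambda\mu\ge\beta$,
$$\alpha\,\mathrm{PLAN}-kw\le\mu\,\mathrm{CE}_{\lambda\mu}(\text{loss})\le\mu\,\mathrm{CE}_\beta(\text{loss}).$$
Take the infimum over policies and divide by $\alpha$. This gives $\mathrm{PLAN}\le(1+\epsilon)(\mathrm{OPT}+kw)\le(1+\epsilon)\mathrm{OPT}+k\epsilon L$. ∎

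**Proof of Lemma 1.** Write $Y=y_0-Z$ with $y_0$ constant and $Z\in[0,D]$. Choose $p\in[0,1]$ with $\mathbb Ee^{\beta Z}=1-p+pe^{\beta D}$, or with $\mathbb EZ=pD$ if $\beta=0$. Then $\mathrm{CE}_\beta(Y)=y_0-m_\beta(p)$.

The function $e^{\lambda z}$ is convex in $e^{\beta z}$, or in $z$ if $\beta=0$. Bounding it by its chord gives $\mathbb Ee^{\lambda Z}\le1-p+pe^{\lambda D}$. Hence $\mathrm{CE}_\lambda(Y)\ge y_0-m_\lambda(p)$, which proves the first inequality.

For the second, let $\Lambda(u)=\ln(1-p+pe^{uD})$. Then $\Lambda''\le D^2/4$ and $m_\lambda(p)=\int_0^1\Lambda'(\lambda u)\,du$. So $\partial_\lambda m_\lambda(p)\le D^2/8$ for every $p$. ∎

**Proof of Lemma 2.** We must show that
$$\mathbb Ee^{-\lambda d(X',s)}\le e^{-\lambda(d(x,s)-\mu c(x,a))}.$$
If $\lambda=\beta$, this is (1). Otherwise $D$ is finite. By Assumption 3, either $d(X',s)$ is always infinite and the left side is zero, or it lies in an interval of length $D$. In the second case, Lemma 1, inequality (1) and $c\ge1$ give
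$$\mathrm{CE}_\lambda(d(X',s))\ge d(x,s)-c(x,a)-\psi(\lambda)\ge d(x,s)-\mu c(x,a).\qquad∎$$

## B The Matching Lower Bound

We first identify the extremal noise.

**Lemma 3.** *Let $0<\epsilon<D<\infty$. The supremum defining $I(\epsilon)$ is positive and attained. There are $0<p<q<1$ with*
$$qD-m_\beta(p)=\epsilon,\qquad \mathrm{kl}(q\|p)=I(\epsilon).$$
*For $\beta=0$, $I(\epsilon)=\min_p\mathrm{kl}(p+\epsilon/D\|p)$. For $\beta>0$ and all sufficiently large $D$, there are $0<p<q<1$ with $qD-m_\beta(p)=\epsilon$ and $\mathrm{kl}(q\|p)=\beta\epsilon$.*

**Construction.** Write $I=I(\epsilon)$ and take $p,q$ from Lemma 3. If $D=\infty$, use its last statement and replace $D$ below by a large finite value. Increase $q$ slightly, so that
$$\epsilon_1:=qD-m_\beta(p)>\epsilon,\qquad \mathrm{kl}(q\|p)<(1+\eta/2)I .$$
For a large integer $\ell$, chosen below independently of $L$, set
$$K=\lfloor e^{(1+\eta/2)I\ell}\rfloor,\qquad W=1+\ell(1+\epsilon_1),\qquad M=\lfloor L/W\rfloor+1,\qquad n=\lceil L^2\rceil .$$

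A state records three things:

- a stage $t\in\{1,\dots,n+1\}$;
- a word in $\{1,\dots,K\}^M$;
- a list of $i\le\ell$ vectors in $\{0,1\}^K$, which is empty when $t=n+1$.

Let $S_j$ be the number of ones in coordinate $j$ of the list. In stages $t\le n$, the actions are as follows.

- *Draw* (if $i<\ell$): append a vector of independent Bernoulli$(p)$ bits, at cost $1$.
- *Swap* (if $i\ge1$): replace the last vector by any chosen vector, at cost $D$.
- *Exit $j$* (if $i=\ell$): pay $1+D(q\ell-S_j)_+$ and move to stage $t+1$ with an empty list. The word drops its oldest symbol and appends $j$.

From stage $n+1$, one action of cost $1$ leads to an absorbing goal $g$. The start $s$ is at stage $1$, with any word and an empty list.

A closed-loop policy takes whichever exit the draws have made cheap. A plan cannot do this, because its next waypoint records the last $M$ exits.

For a sequence $\mathbf j=(j_1,\dots,j_{n+1})$, define a potential on the states other than $g$:
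$$\Psi_{\mathbf j}=-(t-1)W-i\,(1-m_\beta(p))-D\,S_{j_t}.$$

**Lemma 4.** *Let $z,z'\ne g$ have stages $t\le t'$.*

1. *If $t'-t\le M$ and the word of $z'$ ends with $j_t,\dots,j_{t'-1}$, then $d(z,z')\ge\Psi_{\mathbf j}(z)-\Psi_{\mathbf j}(z')$.*
2. *If $t'-t>M$, then $d(z,z')>L$.*

**Proof of Theorem 2.** Only draws are random, and any two outcomes of a draw differ by one swap. So Assumption 3 holds. Assumption 1 holds with $J=1+D\ell$, and Assumption 2 holds with $\Delta=0$.

*The optimal cost.* By Cramér's theorem,
$$\Pr(\mathrm{Bin}(\ell,p)\ge q\ell)=e^{-\ell\,\mathrm{kl}(q\|p)-o(\ell)}.$$
The product of this probability and $K$ grows exponentially in $\ell$. Thus, after $\ell$ draws, the probability that every $S_j$ is below $q\ell$ is doubly exponentially small.

Fix $\ell$ large enough that drawing $\ell$ times and taking the cheapest exit has expected cost at most $\ell+2$, and that $W/(\ell+2)>1+\epsilon$. Since $\mathrm{CE}_\beta\le\mathbb E$,
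$$L^2\le d(s,g)\le n(\ell+2)+1 .$$

*The cost of a plan.* Take a walk from $s$ to $g$ in $G_L$, and let $z$ be its last vertex before it reaches $g$. Stages never decrease along the walk. By Lemma 4(2), each edge up to $z$ advances by at most $M$ stages.

Each exit before $z$ is therefore recorded in the word of the first waypoint that follows it. Let $\mathbf j$ list these exits, with its remaining entries arbitrary. Lemma 4(1) applies to every edge up to $z$ with this same $\mathbf j$. If $z$ has stage $t$, the bounds telescope, and the walk costs at least
$$-\Psi_{\mathbf j}(z)\ge(t-1)W-\ell D .$$
Since $d(z,g)\le L$ and each exit costs at least one, $t-1\ge n-L$. The ratio of the walk's cost to $d(s,g)$ is thus at least
$$\frac{(n-L)W-\ell D}{n(\ell+2)+1}\ \xrightarrow[L\to\infty]{}\ \frac W{\ell+2}>1+\epsilon .$$
Choose $1+\epsilon'$ strictly between $1+\epsilon$ and this limit.

*The number of states.* As $\ell$ and $K$ are fixed,
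$$\ln N\le M\ln K+O(\ln L)\le\frac{(1+\eta/2)IL}{1+\epsilon}+O(\ln L).$$
For large $L$, this is at most $(1+\eta)IL/(1+\epsilon)$. ∎

**Proof of Lemma 3.** Let $f(\lambda)=\lambda(\epsilon-\psi(\lambda))$. It is continuous, and Lemma 1 shows that it is positive somewhere. For fixed $p>0$, we have $m_\lambda(p)\to D$ as $\lambda\to\infty$. Taking $p$ small gives $\psi(\lambda)>\epsilon$ for all large $\lambda$. So $f$ has a maximizer $\lambda^*>0$.

Write $q_\lambda(p)=pe^{\lambda D}/(1-p+pe^{\lambda D})$ and $r_\lambda(p)=q_\lambda(p)D-m_\lambda(p)$. Direct calculation gives
$$\mathrm{kl}(q_\lambda(p)\|p)=\lambda r_\lambda(p),\qquad \partial_\lambda m_\lambda(p)=r_\lambda(p)/\lambda.\tag{5}$$

*Case $\lambda^*>\beta$.* For $\lambda>\beta$, the function $m_\lambda(p)-m_\beta(p)$ vanishes at $p=0,1$ and is positive in between. The reciprocal of $\partial_pm_\lambda(p)$ is affine in $p$ with slope $\lambda$. Hence there is exactly one critical point $p(\lambda)$, and it is smooth in $\lambda$.

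Put $p=p(\lambda^*)$ and $q=q_{\lambda^*}(p)$. By the chain rule and (5), the equation $f'(\lambda^*)=0$ reads $\epsilon-\psi(\lambda^*)=r_{\lambda^*}(p)$. This is $qD-m_\beta(p)=\epsilon$. It also gives $I(\epsilon)=\lambda^*r_{\lambda^*}(p)=\mathrm{kl}(q\|p)$.

*Case $\lambda^*=\beta>0$.* Here $I(\epsilon)=\beta\epsilon$. Suppose $\max_pr_\beta(p)<\epsilon_0<\epsilon$. By continuity and (5), $\psi(\lambda)\le\epsilon_0\ln(\lambda/\beta)$ for $\lambda$ slightly above $\beta$. Then $f(\lambda)>f(\beta)$ for $\lambda$ close enough to $\beta$, a contradiction.

So $\max_pr_\beta(p)\ge\epsilon$. Since $r_\beta(0)=r_\beta(1)=0$, some $p\in(0,1)$ has $r_\beta(p)=\epsilon$. Take $q=q_\beta(p)$ and apply (5).

*The remaining statements.* If $\beta=0$, then for every $p$,
$$I(\epsilon)\le\sup_{\lambda\ge0}\lambda\big(\epsilon+pD-m_\lambda(p)\big)=\mathrm{kl}(p+\epsilon/D\|p),$$
and the first case gives equality for some $p$.

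If $\beta>0$, fix $0<p<e^{-\beta\epsilon}$. By (5), $r_\beta(p)\to\beta^{-1}\ln(1/p)>\epsilon$ as $D\to\infty$. The intermediate value argument of the second case then applies. ∎

**Proof of Lemma 4.** Write $\Psi=\Psi_{\mathbf j}$. Call an action *permitted* if it is a draw, a swap, or exit $j_u$ at stage $u$. Every permitted action satisfies
$$\Psi(x)\le c(x,a)+\mathrm{CE}_\beta(\Psi(X')).\tag{6}$$
We check each kind.

- A draw gives equality, because $\mathrm{CE}_\beta(-DY)=-m_\beta(p)$ for $Y\sim$ Bernoulli$(p)$.
- A swap lowers $\Psi$ by at most $D$, which is its cost.
- A permitted exit lowers $\Psi$ by $W-\ell(1-m_\beta(p))-DS_{j_u}=1+D(q\ell-S_{j_u})$, which is at most its cost.

In part 1, any trajectory from $z$ that reaches $z'$ uses only permitted actions on the way. For $\beta>0$, inequality (6) makes
$$e^{-\beta(C_u+\Psi(x_u))}\,\mathbf 1\{\text{all actions up to time }u\text{ are permitted}\}$$
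a nonnegative supermartingale. Stopping it at $z'$ gives the claim. For $\beta=0$, a policy of finite expected cost reaches $z'$ almost surely. Until then, $C_u+\Psi(x_u)$ is a submartingale. Since $\Psi$ is bounded, optional stopping again gives the claim.

In part 2, a trajectory from $z$ to $z'$ first enters stage $t'-M$ at some state $y$ with an empty list. It later enters stage $t'$ at the state $y'$ that has an empty list and the word of $z'$. By the Markov property and part 1, with $\mathbf j$ read from that word,
$$d(z,z')\ge\min_yd(y,y')\ge MW>L.\qquad∎$$

## C Growth of the Map

**Proof of Theorem 3.** Each step costs at least one and crosses at most one edge, so $b\le B(L)$. If $\ln B(L)=o(L)$, condition (3) holds for all large $L$. This proves part 1.

For part 2, let $\kappa$ bound the degrees of $\Gamma$. The function $B$ is submultiplicative on the integers, so Fekete's lemma gives $a>0$ with $B(n)\ge e^{an}$ for all $n$. Some sphere of radius $r\le n$ then has at least $e^{an}/(n+1)$ vertices. A sphere has at most $\kappa^r$ vertices, so $r\to\infty$ with $n$. Hence, for arbitrarily large $r$, some vertex $o$ has at least $e^{ar/2}$ vertices at distance $r$. Take a breadth-first tree from $o$ whose leaves are exactly these vertices.

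*Finding many branchings.* Define the Strahler number $\sigma(v)$ as follows. It is zero at leaves. Elsewhere it is the maximum over the children of $v$, plus one if that maximum is attained at least twice.

At most one child of $v$ has value $\sigma(v)$, and the rest have smaller values. By induction, for any $\theta\in(0,1)$, a vertex $v$ at height $j$ has at most $(1+\kappa\theta)^j\theta^{-\sigma(v)}$ leaves below it. Fix $\theta$ with $\ln(1+\kappa\theta)\le a/4$. Then
$$\sigma(o)\ge\frac{ar}{4\ln(1/\theta)}=:2cr.$$

Starting from $o$, keep two maximizing children where there is a tie, and the unique maximizing child elsewhere. In the resulting subtree, every path from $o$ to a leaf has length $r$ and contains $\sigma(o)$ vertices with two children.

*The MDP.* Let $\phi$ be the identity on this subtree. The agent may advance to a uniformly random child at cost $1$, or move to any chosen tree neighbor at cost $2$. Assumptions 1–3 hold with $(J,\Delta,D)=(2,0,4)$. The task is to check in at any leaf, so $\mathrm{OPT}=r$.

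A plan of finite cost ends at a specific leaf $g$, and by the triangle inequality it costs at least $d(o,g)$. Getting from each vertex on the path to $g$ to the next one costs at least $1$. At a vertex with two children, it costs at least $3/2$ in expectation, because the first action either costs $2$ or misses with probability $1/2$. Thus $d(o,g)\ge r+\sigma(o)/2\ge(1+c)r$. ∎

## D Guarantees for Learning

Theorem 4 follows from two lemmas.

**Lemma 5.** *For every edge $(s,s')$ of $G_L$, any policy that is greedy for $d(\cdot,s')$ is reliable.*

**Lemma 6.** *Fix an action $(s,s',h)$. Suppose some $\pi^*\in\Pi$ fails with probability at most $\rho$ from every concrete state in $s$. Then, with probability at least $1-\delta/N^2$, the action is never removed.*

**Proof of Theorem 4.** By the removal rule, an action called $n_e$ times fails at most $3\rho n_e+R+1$ times. Summing over the at most $3LN^2$ actions proves part 2.

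For each edge of $G_L$, the choice of $L$ gives
$$h(s,s')\le(1+\epsilon)d(s,s')+\epsilon(L-J)\le3L .$$
By Lemma 6 and a union bound, with probability at least $1-\delta$ none of the actions $(s,s',h(s,s'))$ is ever removed. Loops need no call.

Our $L$ satisfies (3), so the plan of Theorem 1 is always available. If its edges have total cost $S$, it has at most $k+S/(L-J)$ edges. Its total deadline plus penalty is therefore at most
$$(1+2\epsilon)S+k\epsilon L+F\ \le\ (1+2\epsilon)\big((1+\epsilon)\mathrm{OPT}+k\epsilon L\big)+k\epsilon L\ \le\ (1+5\epsilon)\mathrm{OPT}+4k\epsilon L .$$
The manager's plan scores no worse. If no call fails, the loss is at most that score. This proves part 1. ∎

**Proof of Lemma 5.** Under the greedy policy, $d(x_t,s')+t$ is a martingale until $\tau_{s'}$. Conditionally on the past, each increment lies in an interval of length $D$. Let $\theta=8\epsilon/((1+\epsilon)D^2)$. By Hoeffding's lemma,
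$$\exp\Big(\theta\big(d(x_t,s')+t/(1+\epsilon)\big)\Big)$$
is a supermartingale until $\tau_{s'}$. For $h=h(s,s')$, Markov's inequality gives
$$\Pr(\tau_{s'}>h)\le\exp\Big(\theta\big(d(s,s')-h/(1+\epsilon)\big)\Big)\le\rho,$$
where the last step uses $\theta/(1+\epsilon)\ge2\epsilon/D^2$. ∎

**Proof of Lemma 6.** Let $\delta'=\delta/(2N^2)$. Condition on the past and on the start state of a call. A trajectory $\omega$ has probability $P(\omega)Q(\omega)$, where $Q(\omega)$ is the product of its transition probabilities. A call lasts at most $3L$ steps, so $\sum_\omega Q(\omega)\le A^{3L}$.

*The total weight.* Put $\zeta=\nu/(P+\nu)\in[0,1]$. Then $\mathbb E\zeta\le\nu A^{3L}=\rho$, and so $\mathbb Ee^\zeta\le e^{2\rho}$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-\delta'$,
$$\sum_{i\le n}\zeta_i\le2\rho n+\ln(1/\delta')\quad\text{for all }n .$$
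A failure multiplies the total weight by $1-\nu+\nu\zeta$. Let $f_n$ be the number of failures in $n$ calls. The logarithm of the total weight is then at most
$$-\nu f_n+\nu\big(2\rho n+\ln(1/\delta')\big).$$

*The weight of $\pi^*$.* A call multiplies the reciprocal of this weight by
$$1+\frac{\nu}{P}\,\mathbf 1\{\omega\text{ fails and agrees with }\pi^*\}.$$
The mean of this factor is $1+\nu\Pr(\pi^*\text{ fails})\le e^{\nu\rho}$. By the same maximal inequality, with probability at least $1-\delta'$, the logarithm of the weight of $\pi^*$ is at least $-\ln(|\Pi|/\delta')-\nu\rho n$ for all $n$.

The total weight is at least the weight of $\pi^*$. Comparing the two bounds gives, for all $n$,
$$f_n\le3\rho n+\frac{2\ln(|\Pi|/\delta')}{\nu}=3\rho n+R.\qquad∎$$
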